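# Dimension-Free Bounds on the Sample Complexity of Lossless Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viaud and Kontoyiannis showed that the sample complexity of compressing a memoryless source to within error $\epsilon$ lies, essentially, between one and two times $\ln(1/\epsilon)/\mathcal D$, where $\mathcal D$ is its Rényi divergence of order $1/2$ from the uniform source. Their theorem is strengthened in two ways. First, the independence assumption is removed. The same leading constants hold for Markov sources, with no dependence on the alphabet size or on mixing, as long as $\mathcal D\le\ln\ln(1/\epsilon)$. This threshold is sharp, and the worst-case sample complexity beyond it is determined. Second, the factor of two is removed. In terms of the Chernoff information rate $\mathcal C$, the sample complexity is
$$\frac{\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))}{\mathcal C}+O(\ln(1/\epsilon)),$$
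with absolute constants, and neither error term can be reduced in order. The upper bounds hold for every initial distribution. The lower bounds carry an explicit correction for it, which is negligible for memoryless sources, for chains started from the uniform distribution, and for stationary sources of high entropy rate.

## 1 Introduction

### 1.1 Sample complexity

Let $\mathbf X=\{X_n;\,n\ge1\}$ be a source on an alphabet $A$ of size $m\ge2$. Write $P_n$ for the probability mass function (p.m.f.) of $X^n=(X_1,\dots,X_n)$, and $U$ for the uniform p.m.f. on $A$. A compressor is an injective map $f_n:A^n\to\{0,1\}^*$, and $|f_n(x^n)|$ is the length of the codeword of $x^n$. Viaud and Kontoyiannis [15] define the *sample complexity* of $\mathbf X$ as
$$n^*=n^*(\mathbf X,\epsilon)=\inf\Big\{n\ge1:\ \inf_{f_n,\,R>0}\max\Big\{\mathbb P\big(|f_n(X^n)|>nR\big),\ \frac{2^{nR}}{m^n}\Big\}\le\epsilon\Big\}.$$

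Throughout, divergences are in nats, $0<\epsilon\le1/8$, and
$$L=\ln(1/\epsilon)>2.$$
The letter $c$ denotes a positive absolute constant, which may change from line to line.

The main result of [15], Theorem 4.3 there, concerns a memoryless source with marginal $P\ne U$. With $\mathcal D=D_{1/2}(P\|U)$, it states that
$$\frac{L-\ln 8}{\mathcal D}\le n^*\le\frac{2L}{\mathcal D}+1.\tag{1}$$
The strength of (1) is that its constants do not depend on the source. This feature is lost in the Markov versions given in [15]. For irreducible chains (Theorem 5.2), the gap between the bounds involves the ratio of the extreme entries of a Perron eigenvector, which can be arbitrarily large. For symmetric chains (Theorem 5.3), both bounds contain terms of order $(\ln m)/\mathcal D$. Sharpening the Markov bounds is the first open problem listed in [15].

### 1.2 Outline of main results

Let $\mathbf X$ be any Markov source, not necessarily irreducible or stationary. Section 2 defines its Rényi rate $\mathcal D$, its Chernoff rate $\mathcal C\in[\mathcal D/2,\mathcal D]$, and a number $\Delta\ge0$ that accounts for its initial distribution.

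In Section 3 we extend (1) to all such sources. Theorem 3.3 gives
$$\frac{L-\Delta-2}{\mathcal D}+1\le n^*\le(1+o(1))\Big(\frac L{\mathcal D}+\frac L{\min\{\mathcal D,\ln L\}}\Big),\tag{2}$$
where the $o(1)$ term depends on $\epsilon$ alone and vanishes as $\epsilon\to0$. When $\mathcal D\le\ln L$, the leading constants are those of (1). Theorem 3.4 shows that the upper bound is sharp on both sides of this threshold.

In Section 4 we identify the exact leading term. Theorem 4.4 gives
$$\frac{L-\Delta-c\ln L}{\mathcal C}-cL\le n^*\le\frac{L+\ln L+5}{\mathcal C}+cL.\tag{3}$$
When $\Delta$ is bounded, it follows that $n^*=L/\mathcal C$ up to a relative error $O(\mathcal C+L^{-1}\ln L)$, whatever the alphabet size and the mixing time. For memoryless sources the terms $cL$ can be replaced by $3$ (Corollary 4.2). Proposition 4.5 shows that both error terms are needed in general.

The correction $\Delta$ is controlled in Proposition 3.2. It is at most $2\mathcal D$ for memoryless sources and for chains started from $U$. It is at most $4$ for every stationary chain with entropy rate at least $\ln m-1/2$.

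### 1.3 History and related work

The bounds (1) come from the Hellinger characterization of simple hypothesis testing [2]. For a *fixed* pair of hypotheses, the optimal error exponent is due to Chernoff [4], and its Markov version is developed in [9, 11]. Correspondingly, [15, Proposition 4.4] shows that $L/n^*\to\mathcal C$ for each fixed memoryless source of full support. The refinements of Chernoff's theorem in [1, 14, 17] involve further features of the likelihood ratio, such as its moments.

Finite-length bounds for Markov chains appear in [8, 10, 16], with correction terms that depend on the chain. Symmetric chains are treated in [5]. A recent estimate that needs no mixing assumption is [3, Lemma 4.1], but it has a prefactor of at least $(3nm)^m$. Those works address more general problems than ours. Here the reference source is i.i.d., and this is what makes absolute constants possible.

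The lower bound in (2) is the eigenvector argument of [13] and [15, Theorem 5.2], and only the control of $\Delta$ is new there. Proposition 3.1(iii) is in the spirit of Carleman's resolvent inequality for Hilbert–Schmidt operators (see [12]), although our proof uses positivity instead. Exponential tilting and the hybrid argument in Appendix A are standard tools. The main contributions are the upper bound in (2), the Markov bounds (3), and their sharpness.

## 2 Preliminaries

Let $\mathbf X$ have initial distribution $\mu$ and transition matrix $K$. For $f:A\to\mathbb R$, write $\langle f\rangle=\frac1m\sum_xf(x)$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Inequalities between functions are pointwise. For a p.m.f. $Q$ on $A$, put
$$h(Q)=\sum_x\big(\sqrt{Q(x)}-m^{-1/2}\big)^2,\qquad D_{1/2}(Q\|U)=-2\ln\sum_x\sqrt{Q(x)/m}.$$
Then $h(Q)\le D_{1/2}(Q\|U)\le D(Q\|U)$, where the last quantity is the relative entropy [7].

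For $s\in[0,1]$, and with the convention $0^0=0$, define the tilted matrix
$$T_s(x,y)=K(x,y)^{1-s}m^{-s}.$$
Let $\lambda_s\in(0,1]$ be its spectral radius and $\psi(s)=-\ln\lambda_s$. The *Rényi rate* and the *Chernoff rate* are
$$\mathcal D=2\psi(1/2),\qquad\mathcal C=\max_{0\le s\le1}\psi(s).$$
For irreducible chains, $\mathcal D$ is the Rényi divergence rate used in [13, 15]. For memoryless sources, $\mathcal C$ is the Chernoff information between $P$ and $U$. We always assume that $\mathcal D>0$.

By the Perron–Frobenius theorem, there is a $v_s\ge0$ with $T_sv_s=\lambda_sv_s$ and $\max_xv_s(x)=1$. If there are several, fix any one. Set
$$\Delta=-2\ln\sum_x\sqrt{\mu(x)/m}\;v_{1/2}(x)\in[0,\infty].$$

As in [15], the sample complexity is controlled by the overlap
$$\mathcal E_n=\sum_{x^n}\min\{P_n(x^n),U^n(x^n)\}=\min_{S\subset A^n}\big[P_n(S^c)+U^n(S)\big],$$
which is nonincreasing in $n$.

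**Proposition 2.1 (Compression and overlap).** *If $\mathcal E_n\le\epsilon$, then $n^*\le n$. If $n\ge n^*$, then $\mathcal E_n\le3\epsilon$.*

*Proof.* The nonempty set $S=\{P_n\ge U^n\}$ attains the minimum. Assign the $|S|$ shortest binary strings to its elements. Their lengths are at most $\log_2|S|$, so letting $nR\downarrow\log_2|S|$ proves the first claim.

For the second, take any $f_n$ and $R$. Fewer than $2^{nR+1}$ strings have codewords of length at most $nR$. Hence $\mathcal E_n\le\mathbb P(|f_n(X^n)|>nR)+2\cdot2^{nR}/m^n$. Apply this at $n=n^*$ and use monotonicity. ∎

Let
$$Z_n(s)=\sum_{x^n}P_n(x^n)^{1-s}U^n(x^n)^s=\sum_x\mu(x)^{1-s}m^{-s}\,(T_s^{n-1}1)(x),$$
and write $Z_n=Z_n(1/2)$. The Cauchy–Schwarz inequality, the bound $\min\{a,b\}\le a^{1-s}b^s$, and Hölder's inequality give, in turn,
$$\tfrac12Z_n^2\le\mathcal E_n\le Z_n(s)\le\max_x\,(T_s^{n-1}1)(x).\tag{4}$$
Since $1\ge v_{1/2}$, we also have
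$$Z_n^2\ge e^{-\Delta-(n-1)\mathcal D}.\tag{5}$$

We will need one classical result. Let $\mathcal N$ be the compact convex set of p.m.f.s $\nu$ on $A^2$ that have equal marginals and vanish wherever $K$ does. The relative entropy rates
$$a(\nu)=\sum_{x,y}\nu(x,y)\ln\frac{\nu(y|x)}{K(x,y)},\qquad b(\nu)=\sum_{x,y}\nu(x,y)\ln\big(m\,\nu(y|x)\big)$$
are nonnegative, continuous and convex on $\mathcal N$.

**Proposition 2.2 (Variational formula).** *For each $s\in[0,1]$,*
$$\psi(s)=\min_{\nu\in\mathcal N}\big[(1-s)a(\nu)+sb(\nu)\big].$$

For irreducible $K$ this is the variational formula for the Perron eigenvalue; see [6, Section 3.1]. In general, both sides are minima of the corresponding quantities over the communicating classes, so the formula remains valid.

In particular, $\psi$ is continuous, concave and nonnegative. Therefore
$$\frac{\mathcal D}2\le\mathcal C\le\mathcal D,\qquad\text{and}\qquad\psi(s)\ge\frac{1-s}{1-s'}\,\psi(s')\quad\text{for }s'\le s<1.\tag{6}$$
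The minimax theorem shows that
$$\mathcal C=\min_{\nu\in\mathcal N}\max\{a(\nu),b(\nu)\}.\tag{7}$$
Finally, the marginal $\pi$ of any $\nu\in\mathcal N$ equals $\sum_x\pi(x)\nu(\cdot|x)$. Convexity of relative entropy then gives
$$D(\pi\|U)\le b(\nu).\tag{8}$$

## 3 Sample complexity and the Rényi rate

### 3.1 Powers of the tilted matrices

The usual way to bound $T_s^n1$ is to compare $1$ with $v_s/\min_xv_s(x)$. We avoid this comparison by using a smoothing property of $T_s$. For $s\in(0,1]$ and $p=1/s$, Hölder's inequality gives
$$|T_sf(x)|\le\sum_yK(x,y)^{1-s}\big(|f(y)|^p/m\big)^s\le\|f\|_p,\qquad x\in A.\tag{9}$$

**Proposition 3.1 (Dimension-free power bounds).** *Fix $s\in(0,1]$ and $p=1/s$. Write $T,\lambda,v$ for $T_s,\lambda_s,v_s$, and let $\theta=(1-\lambda^p)^s$.*

*(i) We have $\|v\|_p\ge\lambda$ and $\|1-v\|_p\le\theta$.*

*(ii) If $\theta<\lambda$, then for all $n\ge0$,*
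$$T^n1\le\frac{\lambda^nv}{1-\theta/\lambda}+\theta^n\qquad\text{and}\qquad T^n1\le\frac{\lambda^n}{1-\theta/\lambda}.$$

*(iii) For all $r>\lambda$ and $n\ge0$,*
$$T^n1\le r^n\exp\big\{s\,(r-\lambda)^{-p}\big\}.$$

*Proof.* (i): Apply (9) to $v$ at a point where $v=1$. This gives $\lambda\le\|v\|_p$. The second claim follows because $(1-v)^p\le1-v^p$.

(ii): By (9) and (i), $T(1-v)\le\theta$. So, for $n\ge1$,
$$T^n1=\lambda^nv+T^{n-1}T(1-v)\le\lambda^nv+\theta\,T^{n-1}1.$$
Induction gives $T^n1\le v\sum_{i=0}^{n-1}\theta^i\lambda^{n-i}+\theta^n$, which implies both bounds.

(iii): Let $g=\sup_{n\ge0}r^{-n}T^n1$, which is finite because $r>\lambda$. It satisfies $1\le g\le\max\{1,r^{-1}Tg\}$. For $t>0$ define
$$\sigma(t)=t^{-1}\big\|g\,\mathbb I\{g\le t\}\big\|_p.$$
Fix $1\le t<\max g$, and let $f=g\,\mathbb I\{g>t\}$, which is not identically zero. At any $x$ with $g(x)>t$, (9) gives
$$rf(x)\le Tg(x)\le Tf(x)+t\sigma(t)\le Tf(x)+\sigma(t)f(x).$$
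Since $f$ vanishes elsewhere, $Tf\ge(r-\sigma(t))f$ on all of $A$. As $T$ is nonnegative, this forces $\lambda\ge r-\sigma(t)$. Integrating over $t$,
$$(r-\lambda)^p\ln\max g\le\int_0^\infty\sigma(t)^p\,\frac{dt}t=\Big\langle g^p\int_g^\infty t^{-p-1}dt\Big\rangle=s.$$
The claim follows from the definition of $g$. ∎

Part (i) says that the Perron eigenvector is close to $1$ on average when $\lambda^p$ is close to $1$. This lets us bound $\Delta$ without computing the eigenvector.

**Proposition 3.2 (The initial distribution).**

*(i) If $\mathbf X$ is memoryless, then $\Delta=\mathcal D$.*

*(ii) If $\mu=U$, then $\Delta\le2\mathcal D$.*

*(iii) If $\mathcal D\le1/2$ and $D_{1/2}(\mu\|U)\le1/2$, then $\Delta\le4$. Both conditions hold if $\mathbf X$ is stationary with entropy rate $H\ge\ln m-1/2$.*

*Proof.* Write $v=v_{1/2}$. In case (i) the rows of $T_{1/2}$ are equal, so $v=1$. In case (ii), $e^{-\Delta/2}=\langle v\rangle\ge\|v\|_2^2\ge e^{-\mathcal D}$. In case (iii), the Cauchy–Schwarz inequality gives
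$$e^{-\Delta/2}\ge\langle\sqrt{m\mu}\rangle-\|1-v\|_2\ge e^{-1/4}-\sqrt{1-e^{-1/2}}>e^{-2}.$$
For stationary $\mathbf X$, take $\nu(x,y)=\mu(x)K(x,y)$. Then $a(\nu)=0$ and $b(\nu)=\ln m-H$. By Proposition 2.2 and (8), both $\mathcal D$ and $D_{1/2}(\mu\|U)$ are at most $\ln m-H$. ∎

### 3.2 Arbitrary Markov sources

Let $\xi(L)=\ln(1+\ln L)/\ln L$. This is at most $1$, and it tends to zero as $\epsilon\to0$.

**Theorem 3.3 (Rényi bounds for Markov sources).** *Every Markov source with $\mathcal D>0$ satisfies*
$$\frac{L-\Delta-2}{\mathcal D}+1\le n^*\le\big(1+c\,\xi(L)\big)\Big(\frac L{\mathcal D}+\frac L{\min\{\mathcal D,\ln L\}}\Big).\tag{10}$$
*If $\mathcal D\le1/2$, then also*
$$n^*\le\max\Big\{\frac{2L-\Delta+5}{\mathcal D},\ 3L\Big\}+2.\tag{11}$$
*In particular, under the conditions of Proposition 3.2(iii),*
$$\frac{L-6}{\mathcal D}+1\le n^*\le\frac{2L+5}{\mathcal D}+2.\tag{12}$$

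**Remarks.**

1. *Nearly incompressible sources.* The bounds (12) cover every stationary Markov source whose entropy rate is within half a nat of $\ln m$. They differ from (1) only in small additive constants.

2. *The correction $\Delta$ is needed.* If $\mathcal D\le1/2$ and $\Delta\ge2L+5$, then (11) gives $n^*\le3L+2$, however small $\mathcal D$ is. This happens, for example, when the chain starts at an absorbing letter.

3. *Symmetric chains.* If $K$ is symmetric, then so is $T_{1/2}$, and $Z_n\le\lambda_{1/2}^{n-1}$. For $\mu=U$ we obtain $(L-2)/\mathcal D-1\le n^*\le2L/\mathcal D+2$. This removes the $\ln m$ terms from [15, Theorem 5.3].

*Proof.* Proposition 2.1, (4) and (5) give $6\epsilon\ge e^{-\Delta-(n^*-1)\mathcal D}$. Since $\ln6<2$, the lower bound in (10) follows.

Suppose $\mathcal D\le1/2$, and apply Proposition 3.1(ii) with $s=1/2$. Here $\theta=\sqrt{1-e^{-\mathcal D}}\le0.63$ and $\theta/\lambda=\sqrt{e^{\mathcal D}-1}\le5/6$. Hence
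$$\mathcal E_n\le Z_n\le6e^{-[\Delta+(n-1)\mathcal D]/2}+0.63^{\,n-1}.$$
Each term is at most $\epsilon/2$ once $n-1$ is at least the maximum in (11). This proves (11), and hence (12). It also gives $n^*\le(1+3/L)\,2L/\mathcal D$, which implies the upper bound in (10) in this case.

Now suppose $\mathcal D>1/2$. Put
$$G=\min\{\mathcal D,\ln L\},\qquad s=\frac{\mathcal D}{\mathcal D+G}\in[\tfrac12,1),\qquad F=sG=(1-s)\mathcal D.$$
Then $1/F=1/\mathcal D+1/G$ and $1/4\le G/2\le F\le\ln L$. By (6) with $s'=1/2$, we have $\lambda_s\le e^{-F}$. Proposition 3.1(iii) with $r=e^{-F}+(L^{-1}\ln L)^s$, together with (4), gives
$$\mathcal E_{n+1}\le r^ne^{L/\ln L},\qquad-\ln r=F-\ln\Big[1+\big(e^GL^{-1}\ln L\big)^s\Big].$$

Assume first that $L$ exceeds a large absolute constant $L_0$. If $G\le\frac12\ln L$, the last logarithm is at most $(L^{-1/2}\ln L)^{1/2}\le\xi(L)\le4F\xi(L)$. Otherwise $F\ge\frac14\ln L$, and that logarithm is at most $\ln(1+\ln L)\le4F\xi(L)$. In both cases Proposition 2.1 yields
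$$n^*\le\frac{L\,(1+1/\ln L)}{F\,(1-4\xi(L))}+2\le\big(1+c\,\xi(L)\big)\frac LF.$$
For $L\le L_0$, monotonicity in $\epsilon$ and the bound $F\ge1/4$ show that $n^*$ is at most an absolute constant. So (10) holds after increasing $c$. ∎

### 3.3 The worst-case sample complexity

The term $\ln L$ in (10) has no counterpart for memoryless sources. It arises because a chain may have to pass through many large sets of letters, one after another, before it reaches its more predictable states.

**Theorem 3.4 (Sharpness of the Rényi upper bound).** *As $\epsilon\to0$, uniformly in $d>0$,*
$$\sup_{\mathbf X:\ \mathcal D\ge d}n^*(\mathbf X,\epsilon)=(1+o(1))\Big(\frac Ld+\frac L{\min\{d,\ln L\}}\Big).$$
*The supremum is over Markov sources on all finite alphabets. The same formula holds if it is restricted to stationary ergodic ones.*

*Proof.* The upper bound follows from (10). For the lower bound we give two constructions.

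Suppose $d\le\ln L$, and let $\rho=e^{-(1+1/L)d/2}$. Take the memoryless source that gives mass $1/m$ to each of $\lfloor\rho m\rfloor$ letters, and the remaining mass to one more letter. As $m\to\infty$, we have $\mathcal D\to(1+1/L)d>d$. Also $\mathcal E_n\ge(\lfloor\rho m\rfloor/m)^n$. By Proposition 2.1, the supremum is at least $2(L-\ln3)/[(1+1/L)d]$.

Suppose $d>\ln L$, with $L$ large. Put
$$L'=L-\frac{2L}{\ln L},\qquad N=\Big\lfloor\frac{L'}{\ln L}\Big\rfloor,\qquad M=\Big\lfloor\frac{L'}d\Big\rfloor.$$
Partition the alphabet into a single letter $o$, classes $A_1,\dots,A_N$ of size $q$, and a class $B$ of size $Nq$. The chain moves from $o$ to $A_1$, and from $A_i$ to $A_{i+1}$ for $i<N$. From $A_N\cup B$ it moves to $B$ with probability $e^{-d}$, and otherwise to $o$. The new letter is always uniform within its class. This chain is irreducible and aperiodic, and we start it from its stationary distribution.

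On functions that are constant on classes, $T_{1/2}$ acts as the matrix with entries $\sqrt{K(I,J)U(J)}$, where $K(I,J)$ is the probability of moving from class $I$ to class $J$. The positive eigenvector of this matrix lifts to one of $T_{1/2}$, so their spectral radii agree. As $q\to\infty$, the column of $o$ vanishes. The limit matrix is triangular, and its only nonzero diagonal entry is $\sqrt{e^{-d}/2}$. Thus $\mathcal D\to d+\ln2$, and we may fix $q$ so that $\mathcal D\ge d$.

The mean return time to $o$ is at most $N+2$, so $\mu(A_1)\ge1/(N+2)$. Both $P_{N+M}$ and $U^{N+M}$ are constant on $A_1\times\dots\times A_N\times B^M$. Therefore, for large $L$,
$$\mathcal E_{N+M}\ge\min\Big\{\frac{e^{-dM}}{N+2},\ (3N)^{-N}3^{-M}\Big\}\ge e^{-L'}\min\big\{L^{-1},\,3^{-L/\ln L}\big\}>3\epsilon.$$
By Proposition 2.1, $n^*>N+M=(1-o(1))(L/\ln L+L/d)$. ∎

## 4 Sample complexity and the Chernoff rate

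### 4.1 Memoryless sources

We begin with a converse for product measures. It is stated for sub-probability measures because that is the form needed for Markov chains. Its proof is given in Appendix A.

**Proposition 4.1 (Overlap of product measures).** *Let $P,Q$ be nonnegative functions on a finite set, each with sum at most $1$, and suppose $\mathcal X=\{PQ>0\}$ is nonempty. Define $\ell$ by $e^{-\ell}=\min_{0\le s\le1}\sum_{\mathcal X}P^{1-s}Q^s$. Then, for all $k\ge1$, their $k$-fold products satisfy*
$$\sum\min\{P^k,Q^k\}\ge(2k+2)^{-12}e^{-(k+3)\ell}.$$

**Corollary 4.2 (Chernoff bounds for memoryless sources).** *Every memoryless source with marginal $P\ne U$ satisfies*
$$\frac{L-12\ln(2L+4)-6}{\mathcal C}-3\le n^*\le\Big\lceil\frac L{\mathcal C}\Big\rceil.$$

*Proof.* By (4), $\mathcal E_n\le e^{-n\mathcal C}$, which gives the upper bound. Let $j=\lceil1/\mathcal C\rceil$ and $k=\lceil n^*/j\rceil\le L+1$. Apply Proposition 4.1 to $P^j$ and $U^j$, for which $\ell=j\mathcal C$. Since $(k+3)j\mathcal C\le(n^*+3)\mathcal C+4$, we get
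$$3\epsilon\ge\mathcal E_{kj}\ge(2L+4)^{-12}e^{-(n^*+3)\mathcal C-4}.$$
Taking logarithms proves the lower bound. ∎

### 4.2 Markov sources

To use Proposition 4.1 for a chain that may not mix, we cut the string into blocks separated by single letters, and sum over those letters. The next result bounds the cost of doing so. For a p.m.f. $Q$ on $A$, let
$$\omega(Q)=e^{-35h(Q)}\,\mathbb I\{h(Q)\le1/16\}.$$
Note that $1-\omega(Q)\le35h(Q)$.

**Proposition 4.3 (Joining blocks).** *For any p.m.f.s $Q_1,Q_1',\dots,Q_k,Q_k'$ on $A$,*
$$\sum_{z^k\in A^k}\min\Big\{m^{-k},\ \prod_{i=1}^km\,Q_i(z_i)Q_i'(z_i)\Big\}\ge e^{-1}\prod_{i=1}^k\omega(Q_i)\,\omega(Q_i').$$

The proof is given in Appendix B. We can now state the second main result.

**Theorem 4.4 (Chernoff bounds for Markov sources).** *There is an absolute constant $c$ such that every Markov source with $\mathcal C>0$ satisfies*
$$\frac{L-\Delta-c\ln L}{\mathcal C}-cL\le n^*\le\frac{L+\ln L+5}{\mathcal C}+cL.$$
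*If $\mathcal C\le1/8$, the upper bound holds with $c=17$. In particular, in each of the cases of Proposition 3.2,*
$$n^*=\frac{L+O(\ln L)}{\mathcal C}+O(L),\tag{13}$$
*with absolute implied constants.*

**Remarks.**

1. *Range of the result.* The leading term dominates when $\mathcal C$ and $\epsilon$ are small, with no relation required between them. This is the regime in which long blocks are needed. The constant in the lower bound is large and has not been optimized, so Theorem 3.3 is more informative for moderate $\mathcal C$.

2. *Rényi versus Chernoff.* The factor of two in (1) is the range of the ratio $\mathcal D/\mathcal C$. This ratio equals $1$ for a memoryless source that is uniform on a proper subset of $A$. It approaches $2$ for the first construction in the proof of Theorem 3.4.

*Proof of the upper bound.* If $\mathcal C>1/8$, then $\mathcal D>1/8$ by (6), and (10) gives $n^*\le cL$. So assume $\mathcal C\le1/8$.

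Let $s^*$ maximize $\psi$, and put $s_0=\max\{4\mathcal C,1/L\}\le1/2$ and $s=\max\{s^*,s_0\}$. By (6), $\psi(s)\ge(1-s_0)\mathcal C$. Also $\psi(s)/s\le1/4$. In the notation of Proposition 3.1, it follows that
$$\theta/\lambda=\big(e^{\psi(s)/s}-1\big)^s\le e^{-s}\le1-\frac1{2L}.$$
Proposition 3.1(ii) and (4) give $\mathcal E_n\le2L\,e^{-(n-1)(1-s_0)\mathcal C}$. Using $\ln(2L)\le L$ and $s_0\le4\mathcal C+1/L$,
$$n^*\le\frac{(1+2s_0)(L+\ln(2L))}{\mathcal C}+2\le\frac{L+\ln L+5}{\mathcal C}+17L.\qquad∎$$

*Proof of the lower bound.* We may assume that $\mathcal C\le10^{-4}$ and $\Delta\le L$, since otherwise the bound is trivial for $c\ge10^4$. Write $T,\lambda,v$ for $T_{1/2},\lambda_{1/2},v_{1/2}$.

*Step 1: Most rows and columns are nearly uniform.* By Proposition 3.1(i), $\langle T1\rangle\ge\lambda\langle v\rangle\ge\lambda\|v\|_2^2\ge\lambda^3$. Hence
$$\frac1m\sum_{x,y}\big(\sqrt{K(x,y)}-m^{-1/2}\big)^2=2-2\langle T1\rangle\le3\mathcal D\le6\mathcal C.\tag{14}$$
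Let $\gamma(y)=\sum_zK(z,y)$ and $K^*(y,z)=K(z,y)/\gamma(y)$, with $K^*(y,\cdot)=U$ if $\gamma(y)=0$. Define
$$w(x)=\omega(K(x,\cdot)),\qquad w^*(y)=\omega(K^*(y,\cdot)).$$
Normalizing a vector at most doubles its Euclidean distance from a given unit vector. So, by (14), the averages of $h(K(x,\cdot))$ and $h(K^*(y,\cdot))$ over $A$ are at most $6\mathcal C$ and $24\mathcal C$, respectively. It follows that
$$\langle1-w\rangle\le210\,\mathcal C,\qquad\langle1-w^*\rangle\le840\,\mathcal C.\tag{15}$$

*Step 2: Reduction to product measures.* Take integers $t,j,k\ge1$, and let $n=t+k(j+1)$. For $\mathbf y=(y_1,\dots,y_j)\in A^j$, put
$$P^\circ(\mathbf y)=\frac{\gamma(y_1)}m\prod_{i=1}^{j-1}K(y_i,y_{i+1}),\qquad W(\mathbf y)=w^*(y_1)\,w(y_j).$$
Thus $P^\circ$ is the law of the $j$ letters that follow a uniformly distributed letter.

Write a string of length $n$ as $(x^t,z_1,\mathbf y_1,\dots,z_k,\mathbf y_k)$, with $z_i\in A$ and $\mathbf y_i\in A^j$. Let $z_i^-$ and $z_i^+$ be the letters immediately before and after $z_i$. The $P_n$-probability of the string is
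$$P_t(x^t)\cdot\prod_{i=1}^kP^\circ(\mathbf y_i)\cdot\prod_{i=1}^km\,K(z_i^-,z_i)\,K^*(z_i^+,z_i),$$
and its $U^n$-probability is $m^{-t}\cdot m^{-jk}\cdot m^{-k}$. The minimum of these two products is at least the product of the three corresponding minima. Sum over $z^k$ using Proposition 4.3, and insert a factor $w\le1$ for the final letter. This gives
$$\mathcal E_n\ge e^{-1}\,I_t\,\sum\min\big\{(WP^\circ)^k,(WU^j)^k\big\},\tag{16}$$
where $I_t=\sum_{x^t}w(x_t)\min\{P_t(x^t),U^t(x^t)\}$.

*Step 3: The initial segment.* Set $Z_0=1$, and let $t\ge1$ be the first index with $Z_t\ge Z_{t-1}/2$. For every $i<t$, (5) gives $e^{-\Delta/2}\lambda^i\le Z_i\le2^{-i}$. Since $2\lambda\ge e^{1/2}$, the index $t$ is finite and $t-1\le\Delta\le L$.

By (15), $\|1-w\|_2\le1/4$. Applying the Cauchy–Schwarz inequality to the sum over the last letter, as in (9),
$$\sum_{x^t}w(x_t)\sqrt{P_t(x^t)U^t(x^t)}\ge Z_t-\|1-w\|_2\,Z_{t-1}\ge Z_t/2.$$
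The square of the left side is at most $I_t\sum\max\{P_t,U^t\}\le2I_t$, again by Cauchy–Schwarz. So (5) and (6) give
$$I_t\ge\tfrac18Z_t^2\ge\tfrac18e^{-\Delta-2\mathcal CL}.\tag{17}$$

*Step 4: A single block.* By (7), there is a $\nu\in\mathcal N$ with $a(\nu)\le\mathcal C$ and $b(\nu)\le\mathcal C$. Its marginal $\pi$ satisfies $h(\pi)\le D(\pi\|U)\le\mathcal C$, by (8). Let $V$ be the law of $j$ consecutive letters of the stationary Markov chain with pair distribution $\nu$. Apply the chain rule to $j+1$ letters, and then discard the first letter by data processing. This gives
$$D(V\|P^\circ)\le(j+1)\mathcal C,\qquad D(V\|U^j)\le(j+1)\mathcal C.\tag{18}$$
Since $\pi(x)\le2/m+2(\sqrt{\pi(x)}-m^{-1/2})^2$, it follows from (15) that
$$\eta:=\sum V(1-W)\le\sum_x\pi(x)\big[2-w(x)-w^*(x)\big]\le2104\,\mathcal C<\tfrac14.$$

Fix $s\in[0,1]$ and let $\Gamma=(P^\circ)^{1-s}(U^j)^s$, which has total mass at most $1$. Split $V$ as $WV+(1-W)V$ and apply the log-sum inequality to each part. By (18),
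$$(j+1)\mathcal C\ge\sum V\ln\frac V\Gamma\ge(1-\eta)\ln\frac{1-\eta}{\sum W\Gamma}+\eta\ln\eta.$$
Now $\sum W\Gamma$ is exactly the sum that is minimized in Proposition 4.1 for the pair $WP^\circ$, $WU^j$. Since $s$ was arbitrary, the exponent $\ell$ of this pair satisfies
$$\ell\le(1+c\,\mathcal C)(j+1)\mathcal C+c\,\mathcal C\ln(1/\mathcal C).\tag{19}$$

*Step 5: Choice of parameters.* Take $j+1=\lceil(\ln L)/\mathcal C\rceil$ and $k=\lceil n^*/(j+1)\rceil$. The upper bound proved above gives $n^*\mathcal C\le5L$. Hence
$$k+3\le\frac{cL}{\ln L},\qquad(k+3)(j+1)\mathcal C\le n^*\mathcal C+8\ln L.$$
Combining these with (19) and the inequality $\mathcal C\ln(1/\mathcal C)\le\mathcal C\ln L+1/L$ yields
$$(k+3)\ell\le n^*\mathcal C+c\,(\mathcal CL+\ln L).$$
Since $n=t+k(j+1)\ge n^*$, Propositions 2.1 and 4.1, together with (16) and (17), show that
$$3e^{-L}\ge\mathcal E_n\ge\frac1{8e}\,(2k+2)^{-12}\,e^{-\Delta-2\mathcal CL-(k+3)\ell}.$$
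Taking logarithms gives $L\le\Delta+n^*\mathcal C+c\,(\mathcal CL+\ln L)$, which is the lower bound. ∎

### 4.3 The error terms

**Proposition 4.5 (Both error terms are needed).** *In (13), the term $O(\ln L)$ cannot be replaced by $o(\ln L)$, and the term $O(L)$ cannot be replaced by $o(L)$.*

*Proof.* Fix $\epsilon$, and consider the memoryless source with marginal $(\frac12+\delta,\frac12-\delta)$ as $\delta\to0$. Then $\mathcal C\sim\delta^2/2$. Let $x=L-\frac12\ln L$ and $n=\lceil x/\mathcal C\rceil$. Let $S$ consist of the strings in which the first symbol of the alphabet has frequency at least $(1+\delta)/2$. With $\Phi$ the standard normal distribution function, the central limit theorem gives
$$P_n(S^c)+U^n(S)\to2\big[1-\Phi(\sqrt{2x})\big]\le\frac{e^{-x}}{\sqrt{\pi x}}<\epsilon.$$
Thus $\limsup_{\delta\to0}\mathcal Cn^*\le L-\frac12\ln L$, while $\mathcal CL\to0$. This proves the first claim.

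For the second, let $m=5$ and $\mu=U$, and let the chain have two closed classes, of sizes $2$ and $3$. Within the first, each row is $(\frac12,\frac12)$. Within the second, each row is $Q=(1-2\delta,\delta,\delta)$. Then $\psi=\min\{\psi_1,\psi_2\}$, where
$$\psi_1(s)=s\ln\tfrac52,\qquad\psi_2(s)=s\ln5-\ln\sum_xQ(x)^{1-s}.$$
Fix $\delta>0$ small enough that $\psi_2(3/4)\ge\ln\frac52$. We have $\psi_1(s)<\ln\frac52$ for $s<1$, and $\psi_2(1)=\ln\frac53$. So $\mathcal C<\ln\frac52$.

On the other hand, bounding the overlap with $s=1$ on the first class and $s=3/4$ on the second gives $\mathcal E_n\le2(2/5)^{n-1}$. Hence $n^*\le L/\ln\frac52+3$. For large $L$, this is smaller than $L/\mathcal C$ by a fixed positive multiple of $L$. ∎

## 5 Conclusions and future directions

The source-independent bounds of [15] do not require independence. They extend to Markov sources without any assumption on mixing or on the alphabet size, and the upper bound changes form exactly when $\mathcal D$ exceeds $\ln\ln(1/\epsilon)$. The remaining factor of two disappears, up to the error terms in (13), when the Rényi rate is replaced by the Chernoff rate.

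Two questions remain open. The first is whether the coefficient of the term $O(L)$ in (13) can be taken to vanish as $\mathcal C\to0$. The second is whether dimension-free bounds exist for the asymmetric sample complexity of [15, Section 4.5], in which the target rate may be close to the entropy rate.

## Appendix A. Proof of Proposition 4.1

Let $s$ attain the minimum that defines $\ell\ge0$. Exchanging $P$ and $Q$ if necessary, assume $s\le1/2$. On $\mathcal X$, define the p.m.f. $V=e^\ell P^{1-s}Q^s$ and the functions
$$S=\ln\frac QP,\qquad\alpha=\ln\frac VP=\ell+sS,\qquad\beta=\ln\frac VQ=\ell-(1-s)S.$$
Extend them additively to strings. With expectations taken under i.i.d. sampling from $V$,
$$\sum\min\{P^k,Q^k\}=\mathbb E\,e^{-\max\{\alpha(Y^k),\beta(Y^k)\}}.\tag{20}$$
Optimality of $s$ gives $\mathbb ES=0$ if $s>0$, and $\mathbb ES\ge0$ if $s=0$. In either case $\mathbb E\alpha\le\ell$ and $\mathbb E\beta\le\ell$. Also $\mathbb Ee^{-\alpha}\le1$ and $\mathbb Ee^{-\beta}\le1$.

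Let $u=3\ln(2k+2)$ and $\tau=(k+1)\ell+u+1$. Then
$$\mathbb E(\alpha+u)^+=\mathbb E\alpha+u+\mathbb E(-\alpha-u)^+\le\ell+u+e^{-u}.$$
By Markov's inequality, with probability at least $1/(k+1)$,
$$\alpha(Y^k)\le\sum_{i=1}^k(\alpha(Y_i)+u)^+-ku\le(k+1)(\ell+u+e^{-u})-ku\le\tau.$$
The same argument applies to $\beta$.

Let $Y^k$ and $\tilde Y^k$ be independent samples from $V^k$. Consider the event that $\beta(Y^k)\le\tau$, that $\alpha(\tilde Y^k)\le\tau$, and that $\alpha,\beta\ge-u$ at all $2k$ letters. Its probability is at least
$$\frac1{(k+1)^2}-4ke^{-u}\ge\frac1{2(k+1)^2}.$$
On this event each letter satisfies $-u\le\alpha=(\ell-s\beta)/(1-s)\le2\ell+u$. Define the hybrid strings
$$H_i=(\tilde Y_1,\dots,\tilde Y_i,Y_{i+1},\dots,Y_k),\qquad0\le i\le k.$$
Consecutive values of $\alpha(H_i)$ then differ by at most $J=2\ell+2u$.

Let $i$ be the first index with $\alpha(H_i)\le\tau+J$, which exists because $H_k=\tilde Y^k$. If $i=0$, then $\beta(H_i)\le\tau$. If $i>0$, then $\alpha(H_i)>\tau\ge k\ell$. This forces $S(H_i)>0$, and so $\beta(H_i)<k\ell\le\tau$. In both cases $\max\{\alpha(H_i),\beta(H_i)\}\le\tau+J$.

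For each fixed $i$, the string $H_i$ has law $V^k$. A union bound over the $k+1$ indices gives
$$\mathbb P\big(\max\{\alpha(Y^k),\beta(Y^k)\}\le\tau+J\big)\ge\frac1{2(k+1)^3}\ge e^{1-u}.$$
Since $\tau+J=(k+3)\ell+3u+1$, the right side of (20) is at least $e^{-(k+3)\ell-4u}$, as claimed. ∎

## Appendix B. Proof of Proposition 4.3

We may assume that every $h(Q_i)$ and $h(Q_i')$ is at most $1/16$, since otherwise the right side is zero. Put
$$\phi_i=\sqrt{mQ_i}-1,\qquad\phi_i'=\sqrt{mQ_i'}-1,\qquad\delta_i=\langle\phi_i^2+\phi_i'^2\rangle=h(Q_i)+h(Q_i')\le\tfrac18.$$
Since $Q_i$ and $Q_i'$ sum to one, $\langle\phi_i+\phi_i'\rangle=-\delta_i/2$.

Let $B_i=\{|\phi_i|\le\frac12,\ |\phi_i'|\le\frac12\}$. Markov's inequality gives $U(B_i^c)\le4\delta_i\le\frac12$. By the Cauchy–Schwarz inequality,
$$\big|\langle(\phi_i+\phi_i')\mathbb I_{B_i^c}\rangle\big|\le\sqrt{2\delta_i\cdot4\delta_i}\le3\delta_i.$$
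On $B_i$, define
$$J_i=\ln(m^2Q_iQ_i')=2\ln(1+\phi_i)+2\ln(1+\phi_i').$$
For $|x|\le\frac12$ we have $|\ln(1+x)-x|\le x^2$ and $|\ln(1+x)|\le\frac32|x|$. Therefore
$$|\langle J_i\mathbb I_{B_i}\rangle|\le2\delta_i+2\big(\tfrac12\delta_i+3\delta_i\big)=9\delta_i,\qquad\langle J_i^2\mathbb I_{B_i}\rangle\le18\delta_i.$$

Let $Y_1,\dots,Y_k$ be independent, with $Y_i$ uniform on $B_i$. Put $J=\sum_iJ_i(Y_i)$ and $\delta=\sum_i\delta_i$. Since $U(B_i)\ge\frac12$, we have $|\mathbb EJ|\le18\delta$ and $\operatorname{Var}J\le36\delta$. Hence
$$\mathbb E|J|\le18\delta+6\sqrt\delta\le27\delta+1.$$
Also $\prod_iU(B_i)\ge\prod_i(1-4\delta_i)\ge e^{-8\delta}$.

Restrict the sum in the proposition to $B_1\times\dots\times B_k$ and apply Jensen's inequality. The sum is then at least
$$\Big(\prod_iU(B_i)\Big)\,\mathbb E\min\{1,e^J\}\ge e^{-8\delta-\mathbb E|J|}\ge e^{-1-35\delta},$$
which is the required bound. ∎
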